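# Weak synchronization beyond Laplacian coupling in heterogeneous multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of linear protocols that synchronizes every network with a directed spanning tree is known to achieve weak synchronization, $Ly\to0$, for every Laplacian matrix $L$. In this paper we ask for which other real matrices $L$ this conclusion is automatic. We consider continuous-time, linear time-invariant heterogeneous agents, where each model may be used any number of times. For matrices without zero columns, the answer is that $L$ must be diagonally dominant after a diagonal scaling, with nonnegative diagonal.

We then consider protocols that exchange $q$ scalar signals and synchronize all of them. If $q$ is at least the number of agents, we obtain exactly the H-matrices with nonnegative diagonal and no nontrivial Jordan block at zero. Already for $q=2$, the only singular, strongly connected couplings that remain are the diagonally scaled Laplacians. For $q\geq2$, a positive definite coupling is always tolerated if its condition number is below $(\sqrt q+1)/(\sqrt q-1)$, and this constant is optimal.

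## 1 Introduction

Synchronization of multi-agent systems (MAS) was first analyzed for a given network, typically through the eigenvalues of its Laplacian matrix [5]. Later designs used less information about the network. Scale-free protocols [13] use only the agent models and work whenever the graph has a directed spanning tree.

Stoorvogel, Saberi and Liu [17] removed this last assumption. They introduced weak synchronization, which requires that the signals $\zeta_i=\sum_j\ell_{ij}y_j$ received by the agents converge to zero. They proved that every linear scale-free protocol achieves it on every graph. Related adaptive designs without connectivity assumptions appear in [18].

The result of [17] does not depend on how the protocol was designed. It still assumes that $L=[\ell_{ij}]$ is a Laplacian, although the objective $\zeta_i\to0$ makes sense for any matrix. There are two reasons to consider other matrices:

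- A fault need not remove a link. It can reverse the sign of a link or change the gain with which a neighbor is measured.
- Bipartite consensus [1], scaled consensus [16] and affine formation control [24] all ask for convergence to the kernel of a matrix that is not a Laplacian. One would like to reuse scale-free protocols for these tasks.

We therefore ask: *for which matrices $L$ does every linear scale-free protocol achieve weak synchronization?*

Earlier work on such couplings starts from a particular class of dynamics. For single integrators there are margins against negative weights [23] and conditions based on eventual positivity [7]. For heterogeneous agents, sufficient conditions have been obtained from passivity [11] and from matrix phases [10, 20]. To our knowledge, the couplings tolerated by *all* scale-free protocols have not been determined. The closest converse results we know concern other problems. Diagonal dominance characterizes stability under all off-diagonal delays [9], and related conditions characterize positivity under all monotone nonlinearities [22].

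For continuous-time linear time-invariant agents, we show that a matrix without zero columns has the above property if and only if it is diagonally dominant after scaling, with nonnegative diagonal. Sufficiency follows by combining [17] with the lifting of signed graphs in [8]. The new part is the converse. Heterogeneous agents can use the signs of their messages to undo every cancellation in $L$, while still synchronizing on every Laplacian network with a spanning tree.

We then consider protocols for which all $q$ exchanged signals synchronize. This includes all non-collaborative scale-free protocols. We give an exact answer when $q$ is at least the number of agents, and show that the answer depends strongly on $q$. With one channel, every symmetric positive semidefinite coupling is tolerated. With two channels, one negative weight in a strongly connected network with zero row sums is enough to destabilize suitable scale-free protocols, however small that weight is. For positive definite couplings we find the optimal bound on the condition number for each $q\geq2$.

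## 2 Communication network and coupling matrix

A *coupling matrix* is any $L=[\ell_{ij}]\in\mathbb R^{N\times N}$. Its graph has an edge from $j$ to $i\neq j$ when $\ell_{ij}\ne0$, with weight $a_{ij}=-\ell_{ij}$. The matrix is a *Laplacian* if all weights are nonnegative and $L\mathbf 1=0$. As in [17], the strongly connected components are called *bicomponents*, and a bicomponent is *basic* if no edge enters it.

We write $L[S]$ for the principal submatrix on a node set $S$ and $\mathbf 1_S$ for the indicator vector of $S$. Further, $e_k$ is the $k$th unit vector, $z(k)$ is the $k$th entry of $z$, and $\mathbf i$ is the imaginary unit. We set $\operatorname{sgn}0=0$. The matrices $L$ and $\Gamma^{-1}L\Gamma$ are called *diagonally similar* if $\Gamma$ is real, diagonal and invertible.

We call $L$ *quasi-dominant* if there are $\gamma_1,\dots,\gamma_N>0$ such that
$$
\ell_{ii}\gamma_i\ \geq\ \sum_{j\ne i}|\ell_{ij}|\gamma_j,\qquad i=1,\dots,N. \tag{1}
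$$
Equality is allowed, so every Laplacian is quasi-dominant.

The *comparison matrix* $M$ of $L$ has entries $m_{ii}=\ell_{ii}$ and $m_{ij}=-|\ell_{ij}|$ for $i\neq j$. Thus (1) reads $M\gamma\geq0$. For each bicomponent $\mathcal B$, the Perron–Frobenius theorem gives a real eigenvalue $\mu(\mathcal B)$ of $M[\mathcal B]$ with positive left and right eigenvectors. The condition that $\mu(\mathcal B)\geq0$ for all $\mathcal B$ says that $M$ is a possibly singular M-matrix. In that case we call $L$ an *H-matrix with nonnegative diagonal*.

**Lemma 1.** *The matrix $L$ is quasi-dominant if and only if $\mu(\mathcal B)\geq0$ for every basic bicomponent and $\mu(\mathcal B)>0$ for every non-basic bicomponent. In that case $e^{-Lt}$ converges as $t\to\infty$, and a zero eigenvalue of $L$ is semisimple.*

*Proof.* Let $w>0$ be the left eigenvector of $M[\mathcal B]$. For any $\gamma>0$,
$$
w^{T}(M\gamma)_{\mathcal B}=\mu(\mathcal B)\,w^{T}\gamma_{\mathcal B}-\sum_{i\in\mathcal B,\ j\notin\mathcal B}w_i|\ell_{ij}|\gamma_j . \tag{2}
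$$
The last sum is positive exactly when $\mathcal B$ is non-basic. This proves necessity. For sufficiency, order the bicomponents so that edges between them point forward. In that order, take each $\gamma_{\mathcal B}$ to be a sufficiently large multiple of the positive right eigenvector.

For the last statement, scale so that $\gamma=\mathbf 1$. For $c>\max_i\ell_{ii}$ we have $\|cI-L\|_\infty\le c$. Hence $\|e^{-Lt}\|_\infty\le1$, and all nonzero eigenvalues of $L$ have positive real part. ∎

We will also use the vectors $\sigma_1,\dots,\sigma_N\in\mathbb R^N$ defined by $\sigma_j(j)=1$ and $\sigma_j(i)=-\operatorname{sgn}\ell_{ij}$ for $i\ne j$. They satisfy
$$
\|\sigma_j\|_\infty=1,\qquad \ell_{ij}\,\sigma_j(i)=m_{ij}\quad\text{for all } i,j. \tag{3}
$$

## 3 Weak synchronization of MAS with general coupling

Following [17], we write an agent together with its protocol as a real finite-dimensional system
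$$
\dot x_i=A_ix_i+B_i\tilde\zeta_i,\qquad z_i=\begin{pmatrix}y_i\\ \eta_i\end{pmatrix}=H_ix_i\in\mathbb R^q. \tag{4}
$$
Here $y_i\in\mathbb R^p$ is the output and $\eta_i$ is an additional message produced by the protocol. For non-collaborative protocols $\eta_i$ is absent. We call $q$ the number of *channels*. The network supplies
$$
\tilde\zeta_i=\begin{pmatrix}\zeta_i\\ \hat\zeta_i\end{pmatrix}=\sum_{j=1}^N\ell_{ij}z_j . \tag{5}
$$
This form covers static and dynamic protocols, with or without local measurements.

A triple $(A_i,B_i,H_i)$ is called a *model*, and a *family* is any set of models with the same $p$ and $q$. A network is obtained by choosing $L$ and assigning a model from the family to each node. The same model may be assigned to several nodes, as in the examples of [17].

All limits below are for $t\to\infty$ and are required for all initial conditions.

**Definition 1.** A network achieves *weak synchronization* if $\zeta_i\to0$ for all $i$. It achieves *complete weak synchronization* if $\tilde\zeta_i\to0$ for all $i$.

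**Definition 2.** A family is *scale-free* if $y_i-y_j\to0$ for all $i,j$ in every network, of any size, whose coupling matrix is a Laplacian with a directed spanning tree. It is *completely scale-free* if $z_i-z_j\to0$ in all these networks.

For non-collaborative protocols, the two notions in each definition coincide.

**Definition 3.** A coupling matrix $L$ is:

- *admissible* if every network with coupling matrix $L$ and models from a scale-free family achieves weak synchronization;
- *$q$-admissible* if every network with coupling matrix $L$ and models from a completely scale-free family with $q$ channels achieves complete weak synchronization.

An admissible matrix is $q$-admissible for every $q$, since we may declare all of $z_i$ to be the output. A $(q+1)$-admissible matrix is $q$-admissible, since we may add an unused channel. Both notions are invariant under diagonal similarity, because replacing $x_i$ by $x_i/\gamma_i$ replaces $L$ by $\Gamma^{-1}L\Gamma$ and $\tilde\zeta_i$ by $\tilde\zeta_i/\gamma_i$.

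In this terminology, the main implication of [17, Theorem 2] is the following lemma. We recall the argument of [17] for completeness.

**Lemma 2.** *Every Laplacian is admissible.*

*Proof.* Every node can be reached from some basic bicomponent. By linearity, we may therefore assume that the initial state vanishes outside the set $R$ of nodes reachable from one basic bicomponent $\mathcal B$. No edge leaves $R$, so the other agents remain at rest and receive zero signals.

Let $\gamma_i$ be the probability that the Markov chain with generator $-L$, started at $i$, ends in $\mathcal B$. Then $L\gamma=0$, and $\gamma_i>0$ exactly on $R$. With $\Gamma=\operatorname{diag}(\gamma_i)_{i\in R}$, the matrix $\Gamma^{-1}L[R]\Gamma$ is a Laplacian with a directed spanning tree. Hence the outputs $y_i/\gamma_i$, $i\in R$, synchronize, which gives $\zeta_i\to0$. ∎

## 4 Coupling matrices tolerated by every scale-free protocol

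In this section we determine the admissible matrices.

**Theorem 1.** *Every quasi-dominant matrix is admissible. Conversely, every admissible matrix without zero columns is quasi-dominant.*

*Proof.* Let $L$ be quasi-dominant. After scaling we may assume that $\gamma=\mathbf 1$ in (1). We use the double cover of [8], with one extra node.

Take nodes $i^+$ and $i^-$, both carrying the model of agent $i$. Add a node $0$ with any model from the family and no incoming edges. For $j\ne i$, introduce the following edges:

- if $\ell_{ij}<0$, edges $j^+\to i^+$ and $j^-\to i^-$ of weight $|\ell_{ij}|$;
- if $\ell_{ij}>0$, edges $j^-\to i^+$ and $j^+\to i^-$ of weight $|\ell_{ij}|$.

Finally, add edges $0\to i^{\pm}$ of weight $\ell_{ii}-\sum_{j\neq i}|\ell_{ij}|\geq0$.

Consider the Laplacian network of this graph. If $(x_i)$ solves the original network, then $x_{i^\pm}=\pm x_i$, $x_0=0$ solves the new one, with $\tilde\zeta_{i^\pm}=\pm\tilde\zeta_i$. Lemma 2 gives $\zeta_i\to0$.

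For the converse, assume that $L$ has no zero column and is not quasi-dominant. By Lemma 1, there is a bicomponent $\mathcal B$ such that either $\mu(\mathcal B)<0$, or $\mu(\mathcal B)=0$ and $\mathcal B$ is non-basic. Set $c_k=1$ for $k\in\mathcal B$ and $c_k=0$ otherwise. Let $b\in\mathcal B$ be a node to be chosen later.

We define a family of $N$ models. Each has the scalar agent $\dot y=-y+u$, and the entries of $\eta$ are numbered $0,\dots,N$. Model $k$ uses the protocol
$$
\begin{aligned}
\dot\chi&=-\hat\zeta(0),\qquad
\dot\xi=-c_k\hat\zeta(k),\qquad
\dot\vartheta=-\vartheta-\delta_{kb}\hat\zeta(k),\\
u&=\chi+\vartheta,\qquad
\eta=\begin{pmatrix}\chi\\ \sigma_k\xi\end{pmatrix},
\end{aligned} \tag{6}
$$
where $\chi,\xi,\vartheta$ are scalars and $\delta_{kb}$ is the Kronecker symbol. Since $c_b=1$, we have $\dot\vartheta=-\vartheta+\delta_{kb}\dot\xi$.

We first show that this family is scale-free. Take a Laplacian network with a directed spanning tree, weights $a'_{ij}$, and model $k_i$ at node $i$. Then
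$$
\dot\xi_i=-c_{k_i}\sum_{j\neq i}a'_{ij}\bigl(\xi_i-\sigma_{k_j}(k_i)\,\xi_j\bigr).
$$
Thus $\dot\xi=-Q\xi$, where $Q$ satisfies (1) with $\gamma=\mathbf 1$. By Lemma 1, $\xi$ converges to an equilibrium. Hence $\dot\xi\to0$ and $\vartheta_i\to0$. The variables $\chi_i$ follow the usual consensus dynamics and converge to a common constant. All outputs converge to that constant.

Now use the coupling matrix $L$, with model $i$ at node $i$. Choose $\xi(0)=\mathbf 1$ and all other initial states zero. By (3),
$$
\dot\xi_i=-c_i(M\xi)_i .
$$
In particular, $\xi$ does not depend on $b$, and it is constant outside $\mathcal B$. So $\omega=\dot\xi_{\mathcal B}$ satisfies $\dot\omega=-M[\mathcal B]\omega$. With $w$ as in (2), our choice of $\mathcal B$ gives $w^T\omega(0)=-w^T(M\mathbf 1)_{\mathcal B}>0$. Therefore
$$
w^T\omega(t)=e^{-\mu(\mathcal B)t}\,w^T\omega(0)\geq w^T\omega(0)>0,\qquad t\geq0 .
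$$

Let $\phi(t)=te^{-t}$. The convolution $\phi*(w^T\omega)$ does not converge to zero, so we can choose $b\in\mathcal B$ with $\phi*\dot\xi_b\not\to0$. For this choice, $y_b=\phi*\dot\xi_b$ and all other outputs vanish. Hence $\zeta=y_b\,Le_b\not\to0$, and $L$ is not admissible. ∎

**Remark 1.** Zero columns can be included as follows. Let $J$ be the set of nodes with a nonzero column. Then $L$ is admissible if and only if $L[J]$ is quasi-dominant and every row of $L$ is a linear combination of the rows indexed by $J$.

Indeed, agents outside $J$ influence no signal, so sufficiency follows from Theorem 1. If $L[J]$ is not quasi-dominant, the above construction applied to $L[J]$ again gives $\zeta=y_bLe_b\not\to0$. If the condition on the rows fails, single integrators $\dot y_i=-\zeta_i$, with $y_J(0)$ suitably chosen in $\ker L[J]$, have a constant nonzero $\zeta$.

## 5 Scale-free protocols that synchronize all exchanged signals

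The protocol (6) uses messages that need not synchronize. In this section we exclude such protocols. When the number of channels is unrestricted, this changes only the boundary case $\mu(\mathcal B)=0$.

We first construct a family of non-collaborative protocols for single integrators in $\mathbb R^q$. Let
$$
h(s)=\frac{s}{s^2+s+1}.
$$
Since $1/h(s)=s+1+1/s$, we have
$$
h(\mathbf i)=1,\qquad \operatorname{Re}h(s)\geq|h(s)|^2\quad\text{for }\operatorname{Re}s\geq0. \tag{7}
$$
Let $\mathcal I_q$ be the family of all models
$$
\dot y=u,\qquad m\,u=-\zeta-F(s)u,\qquad F(s)=\frac{c\,\bigl(I-h(s)P(s)\bigr)}{s^2+s+1}, \tag{8}
$$
with $z=y\in\mathbb R^q$. Here $m>0$, $c\geq0$, and $P$ is a stable, proper, real rational matrix with $\sup_{\operatorname{Re}s\geq0}\|P(s)\|_\infty<1$. The norm is the one induced by the maximum norm on $\mathbb C^q$. The stable, strictly proper filter $F$ is realized minimally.

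By a Schur complement, the characteristic polynomial of a network of these models is a nonzero constant times the product of the Hurwitz polynomials of the filters and $\det\Delta(s)$, where
$$
\Delta(s)=\operatorname{diag}\bigl(Z_i(s)\bigr)+L\otimes I,\qquad
Z_i=s(m_iI+F_i)=m_isI+c_i\bigl(hI-h^2P_i\bigr). \tag{9}
$$

**Lemma 3.** *The family $\mathcal I_q$ is completely scale-free.*

*Proof.* Let $L$ be a Laplacian with a directed spanning tree. Suppose that $\Delta(s)z=0$, with $z\ne0$, $\operatorname{Re}s\geq0$ and $s\neq0$. Choose $i$ such that $\|z_i\|_\infty$ is maximal. From
$$
(m_is+c_ih+\ell_{ii})z_i=c_ih^2P_iz_i+\sum_{j\ne i}a_{ij}z_j
$$
we obtain
$$
|m_is+c_ih+\ell_{ii}|\le c_i|h|^2\|P_i\|_\infty+\ell_{ii}.
$$
If $c_i>0$, this contradicts (7), because $h(s)\neq0$ and $\|P_i(s)\|_\infty<1$. If $c_i=0$, it contradicts $|m_is+\ell_{ii}|>\ell_{ii}$.

Near $s=0$ we have $\Delta(s)=(L+sD)\otimes I+O(s^2)$, where $D=\operatorname{diag}(m_i+c_i)$. The matrix $L$ is similar to $\operatorname{diag}(0,L_1)$ with $L_1$ invertible. Let $w\geq0$ satisfy $w^TL=0$ and $w^T\mathbf 1=1$. Then
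$$
\det\Delta(s)=(w^TD\mathbf 1\,\det L_1)^q\,s^q+O(s^{q+1}).
$$
So the network has a zero eigenvalue of algebraic multiplicity $q$, and its other eigenvalues have negative real part. The states with $y_1=\dots=y_N$ and zero filter states form a $q$-dimensional space of equilibria. Hence every solution converges to one of these states. ∎

The next definition gives a way to destabilize this family. For $q=1$ and real vectors, it is a version of the sign reversal property from the theory of P-matrices [6].

**Definition 4.** A *$q$-obstruction* for $L$ consists of a nonempty node set $S$, vectors $z_i\in\mathbb C^q$ and indices $k_i\in\{1,\dots,q\}$ such that, for all $i\in S$,
$$
|z_i(k_i)|=\|z_i\|_\infty,\qquad
\operatorname{Re}\Bigl(\overline{z_i(k_i)}\,\sum_{j\in S}\ell_{ij}z_j(k_i)\Bigr)<0. \tag{10}
$$

The existence of a $q$-obstruction is invariant under diagonal similarity.

**Lemma 4.** *If $L$ has a $q$-obstruction, then some network with coupling matrix $L$ and models from $\mathcal I_q$ has an exponentially growing $\zeta$. In particular, $L$ is not $q$-admissible.*

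*Proof.* After shrinking the other entries slightly, we may assume that $|z_i(l)|<|z_i(k_i)|$ for $l\ne k_i$. For $i\in S$, put
$$
v_i=\sum_{j\in S}\ell_{ij}z_j,\qquad
r_i(s)=\frac{1}{h(s)^2}\Bigl(h(s)z_i+\frac{v_i+sz_i}{c}\Bigr).
$$
With $m_i=1$ and $c_i=c$, the equation $Z_i(s)z_i+v_i=0$ is equivalent to $P_i(s)z_i=r_i(s)$.

We have $r_i(\mathbf i)=z_i+(v_i+\mathbf iz_i)/c$. The squared modulus of its entry $k_i$ is
$$
|z_i(k_i)|^2+\frac2c\operatorname{Re}\bigl(\overline{z_i(k_i)}\,v_i(k_i)\bigr)+O(c^{-2}).
$$
By (10), we can fix $c$ so large that $\|r_i(\mathbf i)\|_\infty<|z_i(k_i)|$ for all $i\in S$.

Let $\tau(s)$ be an entry of $r_i(s)/z_i(k_i)$, so that $|\tau(\mathbf i)|<1$. There is a stable real rational function $p_0$ with $p_0(\mathbf i)=\tau(\mathbf i)$ and $|p_0|\le|\tau(\mathbf i)|$ on the closed right half plane. If $\tau(\mathbf i)$ is real, take a constant. Otherwise take $\pm|\tau(\mathbf i)|(a-s)/(a+s)$ with a suitable $a>0$.

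For $s_0$ close to $\mathbf i$, we can write
$$
\tau(s_0)-p_0(s_0)=\beta_1+\frac{\beta_2}{s_0+1}
$$
with small real $\beta_1,\beta_2$. The function $p_0(s)+\beta_1+\beta_2/(s+1)$ then takes the value $\tau(s_0)$ at $s_0$, and its modulus has supremum less than one on the closed right half plane.

Fix one such $s_0$ with $\operatorname{Re}s_0>0$ that works for all entries and all $i\in S$. Collect the resulting functions in columns $p_i(s)$, and set $P_i=p_ie_{k_i}^T$. These matrices define models in $\mathcal I_q$, and $P_i(s_0)z_i=r_i(s_0)$. By (9), the network with coupling matrix $L[S]$ has the eigenvalue $s_0$.

At the nodes outside $S$, use $\dot y_i=-\delta\zeta_i$, which belongs to $\mathcal I_q$ for $\delta>0$. At $\delta=0$ the state matrix is block triangular and has the eigenvalue $s_0$. For small $\delta>0$, it therefore has an eigenvalue with positive real part. On a corresponding eigenvector we have $\zeta\neq0$, since an isolated agent has no such eigenvalue by the proof of Lemma 3. Taking the real or imaginary part of the associated solution completes the proof. ∎

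**Theorem 2.** *Consider the following two conditions:*

1. *$L$ is an H-matrix with nonnegative diagonal, that is, $\mu(\mathcal B)\geq0$ for every bicomponent $\mathcal B$.*
2. *If zero is an eigenvalue of $L$, then it is semisimple.*

*If both hold, then $L$ is $q$-admissible for every $q$. Conversely, both hold if $L$ is $q$-admissible for some $q$ that is at least the size of its largest bicomponent.*

*Proof.* Call a function *persistent* if it is a finite sum of terms $t^ke^{\lambda t}v$ with $\operatorname{Re}\lambda\geq0$. A persistent function that converges to zero vanishes identically. Every solution of a linear time-invariant system is uniquely the sum of a persistent solution and an exponentially decaying solution.

Take a completely scale-free family. We may assume that every pair $(H_i,A_i)$ is observable, since factoring out the unobservable subspaces changes no exchanged signal. Let $\mathcal S_i$ be the space of outputs $H_ix_i(\cdot)$ of the persistent solutions of $\dot x_i=A_ix_i$.

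We first show that this space does not depend on the model. This is a form of the internal model principle of [21]. Consider two nodes with a single edge from a leader $i$ to a follower $j$. Every persistent solution of the leader extends to a persistent solution of this network. On that solution $z_j-z_i$ is persistent and converges to zero, so it vanishes. The follower then has zero input, which shows that $\mathcal S_i\subset\mathcal S_j$. By symmetry, all these spaces equal one space $\mathcal S$. Denote its dimension by $n_0$.

Now fix a network with an arbitrary coupling matrix $L$. Let $\nu(L)$ be the number of eigenvalues of its state matrix in the closed right half plane, counted with multiplicity. This is the dimension of the space of persistent solutions.

By observability, the persistent solutions with $\tilde\zeta\equiv0$ correspond bijectively to the tuples $(z_1,\dots,z_N)\in\mathcal S^N$ that satisfy $\sum_j\ell_{ij}z_j=0$ for all $i$. They form a space of dimension $n_0\dim\ker L$. Consequently,
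$$
\text{complete weak synchronization holds}\iff \nu(L)=n_0\dim\ker L. \tag{11}
$$

Assume condition 1. By Lemma 1, each $L[\mathcal B]$ is quasi-dominant, and hence admissible by Theorem 1. The state matrix is block triangular with respect to the bicomponents. Applying (11) to each block gives
$$
\nu(L)=\sum_{\mathcal B}\nu(L[\mathcal B])=n_0\sum_{\mathcal B}\dim\ker L[\mathcal B].
$$
By Lemma 1, a zero eigenvalue of $L[\mathcal B]$ is semisimple. The last sum is therefore the algebraic multiplicity of zero as an eigenvalue of $L$. Under condition 2 it equals $\dim\ker L$, and (11) gives complete weak synchronization.

For the converse, suppose that $\mu(\mathcal B)<0$, and let $\gamma>0$ be the corresponding right eigenvector of $M[\mathcal B]$. Take $S=\mathcal B$ and label the channels by the nodes of $\mathcal B$. Let $z_j$ be the restriction of $\gamma_j\sigma_j$ to these channels, and let $k_i=i$. By (3),
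$$
z_i(i)=\gamma_i=\|z_i\|_\infty,\qquad \sum_{j\in\mathcal B}\ell_{ij}z_j(i)=\mu(\mathcal B)\gamma_i<0 .
$$
This is a $|\mathcal B|$-obstruction, so condition 1 is necessary by Lemma 4. Finally, the scale-free model $\dot y_i=-\zeta_i$ requires $Le^{-Lt}\to0$, which implies condition 2. ∎

**Remark 2.** Condition 1 is a consequence of heterogeneity. Suppose that a completely scale-free family consists of one observable model $(A,B,H)$. Then only the matrices $A+\lambda BH$ matter for $\nu(L)$, where $\lambda$ runs through the eigenvalues of $L$.

Every $\lambda$ with $\operatorname{Re}\lambda>0$ is an eigenvalue of some $d(I-\theta C)$, with $d>0$, $0\le\theta<1$ and $C$ a cyclic shift. To see this, choose $d$ large such that the argument of $1-\lambda/d$ is a rational multiple of $\pi$. This matrix is invertible and quasi-dominant, so $A+\lambda BH$ is Hurwitz by Theorem 1 and (11). By (11), such a family tolerates every $L$ that satisfies condition 2 and whose nonzero eigenvalues have positive real part.

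## 6 The effect of the number of channels

The obstruction in the proof of Theorem 2 uses one channel for each agent. For singular bicomponents, two channels suffice, regardless of the number of agents.

**Theorem 3.** *Let $\mathcal B$ be a bicomponent such that $L[\mathcal B]$ is singular and is not diagonally similar to a Laplacian. Then $L$ has a $2$-obstruction.*

*Consequently, for a singular matrix $L$ with a strongly connected graph, the following are equivalent:*

- *$L$ is admissible.*
- *$L$ is $2$-admissible.*
- *$L$ is diagonally similar to a Laplacian.*

**Remark 3.** Suppose that the graph is strongly connected, $L\mathbf 1=0$, and $\Gamma^{-1}L\Gamma$ is a Laplacian. Then $\ker L$ is spanned by $\Gamma\mathbf 1$, so $\Gamma$ is scalar and $L$ is itself a Laplacian. Thus any negative weight in a strongly connected network with zero row sums makes some network of planar single integrators from $\mathcal I_2$ exponentially unstable. The destabilizing protocols depend on $L$.

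*Proof of Theorem 3.* Assume that $L[\mathcal B]$ is singular and that $L$ has no $2$-obstruction. Choose $S\subset\mathcal B$ minimal by inclusion such that $L[S]$ is singular. A nonzero vector in $\ker L[S]$ has no zero entries, since its support would otherwise give a smaller singular principal submatrix. After a diagonal similarity, we may therefore assume that $L[S]\mathbf 1=0$.

For each $a\in S$, minimality also gives a real vector $u$ supported on $S\setminus\{a\}$ with
$$
(Lu)_i=-1,\qquad i\in S\setminus\{a\}. \tag{12}
$$
We will construct obstructions of the form $z_i=(f_i,f_i')$, with $k_a=2$ and $k_i=1$ for $i\neq a$.

*Step 1: $L[S]$ is a Laplacian.* Suppose that $\ell_{ab}>0$ for distinct $a,b\in S$. Set
$$
f=\mathbf 1_S+\delta u,\qquad f'=f-\tfrac12e_b .
$$
For small $\delta>0$ we have $0<f_i'\le f_i$ on $S$, with equality at $a$. Moreover,
$$
(Lf)_i=-\delta<0\quad(i\in S\setminus\{a\}),\qquad (Lf')_a=\delta(Lu)_a-\tfrac12\ell_{ab}<0 .
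$$
This is a $2$-obstruction on $S$, a contradiction.

*Step 2: $S=\mathcal B$.* Otherwise, strong connectivity gives a path
$$
n_0\to n_1\to\dots\to n_m\to a
$$
with $n_0,a\in S$, $m\geq1$ and $n_1,\dots,n_m\notin S$. Choose such a path with $m$ minimal. Then $n_0,\dots,n_m$ are distinct, and $\ell_{n_rn_t}=0$ whenever $0\le t\le r-2$.

Define a real vector $g$ supported on $\{n_0,\dots,n_m\}$ by
$$
g_{n_0}=1,\qquad g_{n_r}=-\varepsilon\operatorname{sgn}(\ell_{n_rn_{r-1}})\,g_{n_{r-1}}.
$$
Fix $\varepsilon>0$ so small that
$$
g_{n_r}(Lg)_{n_r}=-|\ell_{n_rn_{r-1}}|\,\varepsilon^{2r-1}+O(\varepsilon^{2r})<0,\qquad r=1,\dots,m. \tag{13}
$$

With $u$ as in (12) and a small $\theta>0$, define the first channel by
$$
f=\rho+\mathbf i\theta^2g,\qquad \rho=\mathbf 1_S+\theta^3u .
$$
Since $L$ is real,
$$
\operatorname{Re}\bigl(\bar f_i(Lf)_i\bigr)=\rho_i(L\rho)_i+\theta^4g_i(Lg)_i .
$$
For $i\in S\setminus\{a\}$, this equals $-\theta^3+O(\theta^4)$ and is negative. For $i=n_1,\dots,n_m$ we have $\rho_i=0$, so it is negative by (13).

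Define the second channel by $f_i'=|f_i|$ for $i\in S$, and $f_i'=-\operatorname{sgn}(\ell_{ai})|f_i|$ for $i\notin S$. Then $|f_i'|\le|f_i|$ for all $i$, and $f'_a=|f_a|>0$. On $S$ we have $|f_i|=1+O(\theta^3)$. Using $L[S]\mathbf 1=0$, we find
$$
(Lf')_a=O(\theta^3)-\theta^2\sum_{r=1}^m|\ell_{an_r}|\,\varepsilon^r<0
$$
for small $\theta$, because $\ell_{an_m}\ne0$. This is a $2$-obstruction on $S\cup\{n_1,\dots,n_m\}$, again a contradiction.

This proves the first statement. The equivalence follows from it together with Lemmas 2 and 4. ∎

For nonsingular matrices, no fixed number of channels plays this role. The tolerated perturbations shrink like $1/\sqrt q$. Below, $\|E\|_2$ is the spectral norm, and the condition number of a symmetric positive definite matrix is the ratio of its largest to its smallest eigenvalue.

**Theorem 4.** *We have the following:*

1. *If $L=D(I-E)$, where $D$ is positive diagonal and $\|E\|_2<1/\sqrt q$, then $L$ is $q$-admissible.*
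2. *For every $r>1/\sqrt q$ there is a symmetric matrix $E$ of size $4q$, with eigenvalues $\pm r$, such that $I-E$ is not $q$-admissible.*
3. *Every symmetric positive semidefinite matrix is $1$-admissible.*

*In particular, for $q\geq2$, every symmetric positive definite matrix with condition number less than*
$$
\kappa_q=\frac{\sqrt q+1}{\sqrt q-1}
$$
*is $q$-admissible, and $\kappa_q$ cannot be replaced by a larger constant.*

**Remark 4.** Taking $1/\sqrt{q+1}<r<1/\sqrt q$ shows that each additional channel strictly reduces the class of $q$-admissible matrices. For two channels, the threshold is $\kappa_2=3+2\sqrt2$.

We use three classical results in the proof.

- **The Berger–Wang theorem** [3, 4]. If every product formed from a finite set of complex matrices has spectral radius at most one, then for each $\varepsilon>0$ the products of length $n$ are $O((1+\varepsilon)^n)$ in norm.
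- **John's theorem** (see [19]). For every norm $\|\cdot\|_*$ on $\mathbb C^q$ there is an inner product norm $|\cdot|_*$ with $\|v\|_*\le|v|_*\le\sqrt q\,\|v\|_*$.
- **The positive real lemma** [2]. If $(A,B,H)$ is minimal and $-H(sI-A)^{-1}B$ is positive real, then there is $X>0$ with $A^TX+XA\le0$ and $XB=-H^T$.

*Proof of Theorem 4.* Take a completely scale-free family with $q$ channels, and assume as before that its models are observable. By Theorem 1 and (11), every network with an invertible quasi-dominant coupling matrix has a Hurwitz state matrix.

In particular, $A_i+d_iB_iH_i$ is Hurwitz for every model and every $d_i>0$. Fix $s$ with $\operatorname{Re}s\geq0$ and put
$$
T_i=-d_iH_i(sI-A_i-d_iB_iH_i)^{-1}B_i .
$$
For a coupling matrix $\operatorname{diag}(d_i)(I-E)$, the number $s$ is an eigenvalue of the network if and only if the equations
$$
z_i=T_i\sum_jE_{ij}z_j \tag{14}
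$$
have a nonzero solution.

We claim that every product $\Pi=T_{i_n}\cdots T_{i_1}$ has spectral radius at most one. Suppose that $\Pi v=\lambda v$, with $v\ne0$ and $|\lambda|>1$. Since $\lambda^{-k}\to0$, there are $k\geq2$ and real $\alpha,\beta$ such that
$$
\alpha\lambda^k+\beta\lambda^{k+1}=1,\qquad |\alpha|+|\beta|<1 .
$$
Build a network on $n(k+1)$ nodes by repeating periodically the models and gains with indices $i_1,\dots,i_n$. Take $E_{t,t-1}=1$ for $t\geq2$, $E_{1,nk}=\alpha$, $E_{1,n(k+1)}=\beta$, and all other entries zero.

The resulting coupling matrix is quasi-dominant. It is also invertible, since a kernel vector must be constant and $\alpha+\beta\ne1$. However, $z_t=T_{i_t}\cdots T_{i_1}v$ is a nonzero solution of (14). This contradicts the Hurwitz property and proves the claim.

To prove statement 1, fix a network with coupling matrix $D(I-E)$, where $D=\operatorname{diag}(d_i)$. Choose $\varepsilon>0$ with $(1+\varepsilon)\sqrt q\,\|E\|_2<1$. Following [15], define
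$$
\|v\|_*=\sup_{n\geq0}\ \max_{i_1,\dots,i_n}\ (1+\varepsilon)^{-n}\|T_{i_n}\cdots T_{i_1}v\|_2 .
$$
By the claim and the Berger–Wang theorem, this is a finite norm. It satisfies $\|T_iv\|_*\le(1+\varepsilon)\|v\|_*$. With $|\cdot|_*$ from John's theorem, any solution of (14) satisfies
$$
\begin{aligned}
\sum_i\|z_i\|_*^2
&\le(1+\varepsilon)^2\sum_i\Bigl|\sum_jE_{ij}z_j\Bigr|_*^2\\
&\le(1+\varepsilon)^2\|E\|_2^2\sum_i|z_i|_*^2
\ \le\ (1+\varepsilon)^2q\,\|E\|_2^2\sum_i\|z_i\|_*^2 .
\end{aligned}
$$
Hence $z=0$. Since $s$ was arbitrary in the closed right half plane, the network is Hurwitz.

To prove statement 2, define the $q\times q$ matrix $W$ by $W_{kl}=\exp(2\pi\mathbf i\,k(l-k)/q)$. Its entries have modulus one, its diagonal entries equal one, and $WW^*=qI$. Set
$$
C=\begin{pmatrix}0&W\\W^*&0\end{pmatrix},\qquad
V=\begin{pmatrix}W\\W^*\end{pmatrix},\qquad
R=\begin{pmatrix}\operatorname{Re}C&\operatorname{Im}C\\-\operatorname{Im}C&\operatorname{Re}C\end{pmatrix},
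$$
with real and imaginary parts taken entrywise. Then $R$ is real symmetric, has trace zero, and satisfies $R^2=qI$. Thus $E=rR/\sqrt q$ has eigenvalues $\pm r$. Moreover,
$$
CV=q\begin{pmatrix}I\\I\end{pmatrix},\qquad
R\begin{pmatrix}V\\ \mathbf iV\end{pmatrix}=\begin{pmatrix}CV\\ \mathbf iCV\end{pmatrix}.
$$
Let $z_1,\dots,z_{4q}$ be the rows of $V$ followed by those of $\mathbf iV$, and take $k_i\equiv i \pmod q$. All entries of $z_i$ have modulus one. For $L=I-E$, the identities above give
$$
\sum_j\ell_{ij}z_j(k_i)=(1-r\sqrt q)\,z_i(k_i).
$$
This is a $q$-obstruction, and Lemma 4 applies.

To prove statement 3, let $q=1$ and $G_i(s)=-H_i(sI-A_i)^{-1}B_i$. The claim with $n=1$ gives $|dG_i(s)|\le|1+dG_i(s)|$ for all $d>0$, wherever $G_i$ is finite in the right half plane. Letting $d\to\infty$ gives $\operatorname{Re}G_i(s)\geq0$, which also excludes poles in the open right half plane. So $G_i$ is positive real; compare the necessary conditions for homogeneous agents in [12].

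The uncontrollable modes of each model are stable, because $A_i+dB_iH_i$ is Hurwitz. On a persistent solution of the network, each $x_i$ therefore lies in its controllable subspace, where the realization is minimal. With $X_i$ from the positive real lemma,
$$
\frac{d}{dt}\sum_ix_i^TX_ix_i\le-2z^TLz\le0 .
$$
LaSalle's invariance principle gives $Lz\to0$. Every solution differs from a persistent one by a decaying term, so statement 3 follows.

Finally, let $L$ be symmetric positive definite with condition number $\kappa$. If $d$ is the mean of its extreme eigenvalues, then $\|I-L/d\|_2=(\kappa-1)/(\kappa+1)$. This is less than $1/\sqrt q$ exactly when $\kappa<\kappa_q$. For $\kappa>\kappa_q$, statement 2 with $r=(\kappa-1)/(\kappa+1)$ gives a counterexample with condition number $\kappa$. ∎

## 7 Numerical examples

The following examples can be checked by direct calculation.

### 7.1 Faults in the links

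Consider a path on three nodes, with an additional link of weight $-\varepsilon$ between its end nodes:
$$
L=\begin{pmatrix}1-\varepsilon&\varepsilon&-1\\ \varepsilon&1-\varepsilon&-1\\-1&-1&2\end{pmatrix},\qquad 0<\varepsilon<0.4 .
$$
The eigenvalues are $0$, $1-2\varepsilon$ and $3$. By Remark 2 and Theorem 4, this fault is tolerated by every completely scale-free family with one model or with one channel. Now take
$$
z_1=(1,1),\qquad z_2=(1-\varepsilon)(1,-1),\qquad z_3=(1-0.6\varepsilon)(1,1),
$$
with $(k_1,k_2,k_3)=(2,1,1)$. The three sums in (10) are $\varepsilon^2-1.4\varepsilon$, $\varepsilon^2-0.4\varepsilon$ and $-0.2\varepsilon$, which are all negative. Lemma 4 therefore gives three planar single integrators with scale-free protocols for which this network is unstable.

Next, consider a directed ring of $N\geq2$ agents with gain errors, so that $\tilde\zeta_i=z_i-g_iz_{i-1}$ with nonzero real $g_i$. Here $\mu=1-|g_1\cdots g_N|^{1/N}$. By Theorem 1, the ring is admissible if and only if $|g_1\cdots g_N|\le1$. The individual gains may be large or negative.

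### 7.2 Other coupling matrices

Let $L=vv^T$ with $v=(1,-1,1,-1)^T$. For four agents in the plane, weak synchronization means $y_1-y_2+y_3-y_4\to0$, so the agents approach a parallelogram formation. This matrix is $1$-admissible by Theorem 4. Its graph is strongly connected and its kernel has dimension three, so it is not $2$-admissible by Theorem 3. Hence a single-channel scale-free protocol can be applied to each coordinate separately, whereas a general planar scale-free protocol may fail.

Finally, consider
$$
L=\begin{pmatrix}1&-1&-1\\-1&1&0\\0&0&1\end{pmatrix}.
$$
Its eigenvalues are $0$, $1$ and $2$, and the non-basic bicomponent $\{1,2\}$ has $\mu=0$. By Theorem 2 it is $q$-admissible for every $q$, while by Theorem 1 it is not admissible. The two notions in Definition 3 are therefore different.

## 8 Conclusion

We have determined how far the passage from scale-free synchronization to weak synchronization extends for continuous-time linear time-invariant heterogeneous agents. Apart from the adjustment for zero columns, it extends exactly to the quasi-dominant matrices. If all exchanged signals synchronize and their number is unrestricted, it extends exactly to the H-matrices with nonnegative diagonal and no nontrivial Jordan block at zero. Among singular, strongly connected couplings, two channels already single out the diagonally scaled Laplacians.

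For a fixed $q$ smaller than the size of the largest bicomponent, Theorems 3 and 4 do not give a full description of the $q$-admissible matrices. Such a description remains open, as do the corresponding questions in discrete time and for links with dynamics.
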